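\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\rr}{\mathrm{RR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\setto}{\leftarrow}

\begin{document}
\title{Sharp Bounds for the Probability of Causation\\
in Large Random Networks of Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population data on a chain of binary complete mediators can not raise
the lower bound on the probability of causation. We show that this
changes when causal pathways branch and recombine. We consider
unconfounded, randomly wired, layered networks of binary mediators of
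finitely many kinds, with non-degenerate probability tables, started at
a stable equilibrium. As the width $N$ grows, with depth between
$(\log N)^2$ and a power of $N$, we find the exact limits of both sharp
bounds. Each bound has a phase transition, located by the spectral
radius of an estimable matrix. The risk ratio always tends to 1.
Nevertheless, beyond the second transition the lower bound stays
positive, and for suitable exposures and outcomes it is arbitrarily
close to 1.
\end{abstract}

\noindent Keywords: Causes of effects, Damage spreading, Mediation
Analysis, Probability of Causation

\section{Introduction}
\label{sec:intro}

Suppose that Beth was exposed to a chemical, fell ill, and now claims
damages. The court must decide whether she would have stayed well
without the exposure. This is a question about the cause of an effect,
whereas experiments measure the effects of causes. Let $X$ indicate
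exposure, and let $Y(x)$ be the potential value of the illness
indicator $Y$ under the intervention $X\setto x$. We assume throughout
that exposure is unconfounded, and that Beth is exchangeable with the
members of a study population. Her {\em Probability of Causation\/}
\cite{tp} is then
\[
  \pc=\Pr(Y(0)=0\mid Y(1)=1).
\]
Since $Y(0)$ and $Y(1)$ are never seen together, data usually supply
only bounds for $\pc$. The best known is $\pc\ge 1-1/\rr$, where $\rr$
is the experimental risk ratio. It underlies the legal practice of
asking for a doubling of risk.

Suppose now that the study finds the same risk, $6.4\%$, with and
without exposure. Could a detailed statistical knowledge of the process
leading from $X$ to $Y$ still establish Beth's claim? Dawid, Murtas and
Musio \cite{dmm} showed that data on a binary complete mediator,
unobserved for Beth, can improve the upper bound but not the lower. The
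same holds for a chain of any number of such mediators \cite{dhm}.

In many biological and social processes, however, a variable responds
to several others and affects several more. The sharp bounds are then
the extremes of a non-convex polynomial, with a separate set of
unidentified parameters for every mediator. Here we solve this problem
asymptotically for wide and deep layered networks with random wiring,
under the conditions of \S\,\ref{sec:setup}. Two estimable numbers
$\lambda^-\le\lambda^+$ distinguish three regimes. If $\lambda^+\le1$,
$\pc$ tends to 0 under every model compatible with the data. If
$\lambda^-\le1<\lambda^+$, it tends to 0 under some models and not
under others. If $\lambda^->1$, it stays away from 0 under all of them.
In one example with risk $6.4\%$ in both arms, the limiting sharp
bounds are $0.76\le\pc\le0.88$.

In \S\,\ref{sec:start} we review earlier work. In \S\,\ref{sec:net} we
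describe the networks and state the bounds. The proof treats the
neighbourhood of the outcome in \S\,\ref{sec:tree} and the bulk of the
network in \S\,\ref{sec:bulk}, and is completed in
\S\,\ref{sec:final}, which also contains the example.
Section~\ref{sec:disc} comments on the scope of the result.

\section{Starting Point: Chains and Fixed Rules}
\label{sec:start}

\subsection{Bounds from mediators}

Write $\xi=\Pr(Y(0)\ne Y(1))$ and $\tau=\Pr(Y(1)=1)-\Pr(Y(0)=1)$. Then
\begin{equation}
  \label{eq:pcxi}
  \pc=\frac{\xi+\tau}{2\Pr(Y(1)=1)},
\end{equation}
and only $\xi$ is unidentified. Two binary variables with means $p$ and
$p'$ can differ with any probability in the range
\begin{equation}
  \label{eq:frechet}
  \bigl[\,|p-p'|,\ 1-|p+p'-1|\,\bigr].
\end{equation}
Applied to $Y(0)$ and $Y(1)$, this gives the simple bounds \cite{tp}.
For an unconfounded binary chain, the sharp bounds on $\xi$ are the
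products over the links of the endpoints in \eqref{eq:frechet}
\cite{dmm,dhm}. The lower product equals $|\tau|$, which is why the
lower bound does not move.

Mueller, Li and Pearl \cite{mlp} give upper bounds for a many-valued
mediator, and retain the simple lower bound. Demuru, Musio and Dawid
\cite{demuru} give sharp bounds for one binary mediator and a general
outcome, and show that the lower bound can improve when there is also a
direct effect. For general diagrams there are numerical methods
\cite{zaffalon}. These results do not describe the sharp bounds in a
network of growing width and depth.

\subsection{Damage spreading}

In statistical physics, the set of sites at which two copies of a
system differ, when both are driven by the same noise, is called the
{\em damage\/}. For Boolean networks with given update rules, Derrida
and Pomeau \cite{dp} predicted a transition between healing and
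spreading. Rigorous analyses of the early growth of damage appear in
\cite{lynch,sesh}, a Fourier description in \cite{kesseli}, and a
percolation description in \cite{squires}. The recursions that we use
are, for a fixed rule, of this familiar type.

Hinrichsen, Weitz and Domany \cite{hwd} stressed that transition
probabilities do not determine the update rule. They proposed
classifying a system by whether damage spreads under all, some or none
of the compatible rules. For a lattice automaton they argued, with
numerical support, that the boundaries are given by the maximally and
minimally correlated rules, while noting that they could not prove the
comparison this requires. We establish such a classification for
randomly wired networks, and compute the extreme values. The main
difficulty is that damage is not monotone: two changed parents can
largely cancel. A model chosen node by node, with knowledge of the
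wiring, might therefore create extra damage in order to shield the
outcome.

\section{Networks of Mediators}
\label{sec:net}

\subsection{Assumptions}
\label{sec:setup}

Let $\cC$ be a finite set of {\em kinds\/} of binary variable. A
mediator of kind $c$ has $k_c\ge1$ parents, of kinds
$c_1,\dots,c_{k_c}$. It equals 1 with probability $p_c(a)$ when its
parents take the values $a\in\{0,1\}^{k_c}$. We extend the {\em
table\/} $p_c$ multilinearly to $[0,1]^{k_c}$, and define
$g:[0,1]^\cC\to[0,1]^\cC$ by $g_c(y)=p_c(y_{c_1},\dots,y_{c_{k_c}})$.
We assume the following.
\begin{description}
\item[A1 (Branching).] Some $k_c\ge2$, and some power of the matrix
  with $(c,c')$ entry $\#\{i:c_i=c'\}$ has all its entries positive.
\item[A2 (Equilibrium).] The map $g$ has a fixed point $\pi$ at which
  its Jacobian has spectral radius less than 1.
\item[A3 (Non-degeneracy).] The $2^{k_c}$ entries of each table $p_c$
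  are distinct and lie in $(0,1)$, and $\pi_c+\pi_{c'}\ne1$ for all
  $c,c'\in\cC$ (including $c=c'$).
\end{description}

The network has layers $t=0,\dots,n$, each containing nodes $(t,c,l)$
for $c\in\cC$ and $1\le l\le N$. For $t\ge1$, the $i$th parent of
$(t,c,l)$ is $(t-1,c_i,\Pi_{t,c,i}(l))$. The permutations
$\Pi_{t,c,i}$ form the {\em wiring\/}. They are drawn independently and
uniformly, once and for all: the wiring is known, and is the same for
every individual. We write $\pi_v$ for $\pi_c$ when the node $v$ has
kind $c$.

In layer 0, $h\ge1$ specified {\em exposure nodes\/} are equal to $X$.
The other nodes of that layer are independent Bernoulli$(\pi_v)$
covariates. The outcome $Y$ has $k_Y\ge1$ specified distinct parents in
layer $n$, and an arbitrary non-constant table
$p_Y:\{0,1\}^{k_Y}\to[0,1]$. Thus $X$ has no direct effect on $Y$. The
tables, and the numbers and kinds of the specified nodes, stay fixed as
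$N$ grows. For Beth we observe only $X$ and $Y$.

A {\em response function\/} for a table $p$ is a random Boolean
function $F$ with $\Pr(F(a)=1)=p(a)$ for all $a$. Here $F(a)$ is the
potential value of the variable when its parents are set to $a$. A {\em
model\/} assigns a response function $F_v$ to each mediator and to $Y$.
As in \cite{dmm}, absence of confounding means that $X$, the covariates
and all the $F_v$ are mutually independent. Nothing else is required.
In particular, nodes of the same kind may have different laws for
$F_v$, and these laws may depend on the whole wiring. (If a variable
occupies two parent positions of a node, some arguments of $F_v$ are
simply never used.)

Given the wiring, all models yield the same observable distribution.
They form a product of polytopes on which $\pc$ is continuous. So the
possible values of $\pc$ fill an interval $[L_N,U_N]$, whose endpoints
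are the {\em sharp bounds\/}.

Two response functions have a special role. With $V$ uniform on
$[0,1]$, the {\em threshold\/} function is $F(a)=\ind\{V<p(a)\}$. It
attains the lower end of \eqref{eq:frechet} for every pair of
arguments. The {\em alternating\/} function is defined in the same way,
but with $1-V$ in place of $V$ when $\sum_ia_i$ is odd. It attains the
upper end for every pair of arguments that differ in one coordinate.

\subsection{The bounds}

For a kind $c$, let $A$ have independent Bernoulli$(\pi_{c_i})$
coordinates, and let $A^i$ be $A$ with its $i$th coordinate reversed.
Put
\[
  \theta^-_{c,i}=\E\,|p_c(A)-p_c(A^i)|,\qquad
  \theta^+_{c,i}=1-\E\,|p_c(A)+p_c(A^i)-1|.
\]
Let $\lambda^\pm$ be the spectral radius of the matrix
$\Theta^\pm(c,c')=\sum_{i:c_i=c'}\theta^\pm_{c,i}$. By A3 and
\eqref{eq:frechet} we have $0<\theta^-_{c,i}\le\theta^+_{c,i}$, so
$\lambda^-\le\lambda^+$.

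For each sign, the {\em forward process\/} is the branching process in
which an individual of kind $b$ has, independently for each $(c,i)$
with $c_i=b$, a child of kind $c$ with probability $\theta^\pm_{c,i}$.
Its extinction probabilities are the least solution in $[0,1]^\cC$ of
\[
  e_b=\prod_{(c,i):\,c_i=b}
  \bigl(1-\theta^\pm_{c,i}+\theta^\pm_{c,i}\,e_c\bigr).
\]
Let $s^\pm=1-\prod e_b$, with one factor for each exposure node. Under
A1 the process is positively regular and non-singular, so $e_b<1$ for
all $b$ if $\lambda^\pm>1$, and $s^\pm=0$ otherwise
\cite[\S\,V.3]{an}.

Next, for $q\in[0,1]^\cC$, let $(A,B)$ consist of independent pairs
$(A_i,B_i)$, each having Bernoulli$(\pi_{c_i})$ margins and correlation
$q_{c_i}$. Put
\begin{equation}
  \label{eq:delta}
  \Delta_c^-(q)=\E\,|p_c(A)-p_c(B)|,\qquad
  \Delta_c^+(q)=\max_F\Pr(F(A)\ne F(B)).
\end{equation}
The maximum is over response functions for $p_c$, independent of
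$(A,B)$. It is a linear programme whose size does not depend on $N$,
and the corresponding minimum is $\Delta^-_c(q)$. Define
$\Delta_Y^\pm(q)$ in the same way from $p_Y$, and put
$\pi_Y=\E\,p_Y(A)$. Finally let
\[
  G^\pm_c(q)=1-\frac{\Delta_c^\pm(q)}{2\pi_c(1-\pi_c)}.
\]
We shall see that $G^\pm$ is a continuous non-decreasing map of
$[0,1]^\cC$ to itself. Let $q^\pm$ be its least fixed point, which is
the limit of its iterates from 0.

\begin{theorem}
\label{thm:main}
Assume A1--A3, and let $N\to\infty$ with
$(\log N)^2\le n\le N^{O(1)}$. Then, in probability over the wiring,
$\Pr(Y=1\mid X\setto x)\to\pi_Y$ for $x=0,1$, and
\[
  L_N\to L:=\frac{s^-\,\Delta_Y^-(q^-)}{2\pi_Y},\qquad
  U_N\to U:=\frac{s^+\,\Delta_Y^+(q^+)}{2\pi_Y}.
\]
Moreover $L>0$ if and only if $\lambda^->1$, and $U>0$ if and only if
$\lambda^+>1$. The limit $L$ is attained by using threshold functions
at every node.
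\end{theorem}

\begin{corollary}
\label{cor:three}
In the setting of Theorem~\ref{thm:main}, suppose that $Y=1$ exactly
when all its parents equal 1. As $h$ and $k_Y$ increase to infinity,
the limiting interval $[L,U]$ tends to
\[
  \{0\}\ \text{ if }\lambda^+\le1,\qquad
  [0,1]\ \text{ if }\lambda^-\le1<\lambda^+,\qquad
  \{1\}\ \text{ if }\lambda^->1.
\]
\end{corollary}

\section{Analysis near the Outcome}
\label{sec:tree}

Let $M_v(x)$ be the value of node $v$ under $X\setto x$. We call $v$
{\em changed\/} if $M_v(0)\ne M_v(1)$. The recent ancestors of $Y$ will
form a tree, and we first see how the correlation between $M_v(0)$ and
$M_v(1)$ is passed along a tree.

Put $\chi_i(a)=(a_i-\pi_{c_i})/\sqrt{\pi_{c_i}(1-\pi_{c_i})}$, and
expand a response function as
$F=\sum_S\widehat F(S)\prod_{i\in S}\chi_i$ (see \cite{od}). Suppose
the pairs $(A_i,B_i)$ are independent, with Bernoulli$(\pi_{c_i})$
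margins and correlations $\rho_i$, possibly negative. Writing
$\rho_S=\prod_{i\in S}\rho_i$, orthogonality gives
\begin{equation}
  \label{eq:four}
  \Pr(F(A)\ne F(B))=2\sum_S\E\{\widehat F(S)^2\}\,(1-\rho_S).
\end{equation}
For a mediator, $F(A)$ and $F(B)$ are Bernoulli$(\pi_c)$, since
$g(\pi)=\pi$. Their correlation is
\begin{equation}
  \label{eq:corr}
  1-\frac{\Pr(F(A)\ne F(B))}{2\pi_c(1-\pi_c)}=\sum_S\omega_S\,\rho_S,
\end{equation}
where $\pi_c(1-\pi_c)\,\omega_S$ equals $\var\,\widehat F(\emptyset)$
for $S=\emptyset$ and $\E\{\widehat F(S)^2\}$ otherwise. The $\omega_S$
are non-negative and sum to 1.

So if we choose one response function for each kind and put
$\rho_i=q_{c_i}$, \eqref{eq:corr} defines the offspring generating
function $G(q)$ of a multitype branching process. We have
$G^+\le G\le G^-$ on $[0,1]^\cC$. Threshold functions give $G=G^-$,
while $G^+$ is the pointwise minimum of all such $G$. This verifies the
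properties of $G^\pm$ stated above. Also
\begin{equation}
  \label{eq:mean}
  \sum_{S\ni i}\omega_S=
  \frac{\pi_{c_i}(1-\pi_{c_i})}{\pi_c(1-\pi_c)}\,
  \Pr(F(A)\ne F(A^i))>0.
\end{equation}

We need one more fact about the response function of a mediator:
\begin{equation}
  \label{eq:noset}
  \text{there is no set $I$ such that $|S\cap I|=1$ whenever
  $\omega_S>0$.}
\end{equation}
Suppose there were, and fix the arguments outside $I$ at 0. Almost
surely, $F$ is then an affine Boolean function of $(a_i:i\in I)$ with
mean $\pi_c\in(0,1)$. It must therefore be $a_i$ or $1-a_i$ for some
$i$, and A3 excludes the second possibility. Hence $F(0,\dots,0)=0$
almost surely, contrary to $p_c(0,\dots,0)>0$.

By A1, \eqref{eq:mean} and \eqref{eq:noset}, every such $G$ is
positively regular and non-singular. We use the following standard
consequences \cite[\S\,V.3]{an}. The iterates of $G$ from any point of
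$[0,1)^\cC$ converge to its least fixed point. That fixed point lies in
$[0,1)^\cC$ if the mean matrix has spectral radius above 1. By
\eqref{eq:mean}, the mean matrix is similar to $\Theta^-$ for threshold
functions, and to $\Theta^+$ for alternating functions. Since
$G^+\le G$, we obtain, for each sign,
\begin{equation}
  \label{eq:qless}
  \lambda^\pm>1\quad\Longrightarrow\quad q^\pm_c<1\ \text{ for all }c.
\end{equation}

Let $F_c^*$ and $F_Y^*$ attain the maxima in \eqref{eq:delta} at
$q=q^+$.

\begin{lemma}
\label{lem:tree}
Suppose that the parents of $Y$ are the roots of disjoint trees of
mediators of height $\ell$. Suppose that the leaves carry independent
pairs $(M_v(0),M_v(1))$ with Bernoulli$(\pi_v)$ margins, independent of
the response functions above them. Fix $d_0>0$. There is a sequence
$\eta_\ell\to0$, not depending on the model or on the laws of these
pairs, such that:
\begin{enumerate}
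\item[(a)] In every model $\xi\le\Delta_Y^+(q^+)+\eta_\ell$. With
  threshold functions throughout, $\xi\le\Delta_Y^-(q^-)+\eta_\ell$.
\item[(b)] Suppose each leaf is changed with probability at least
  $d_0$. Then in every model $\xi\ge\Delta_Y^-(q^-)-\eta_\ell$. With
  the functions $F^*$ throughout, $\xi\ge\Delta_Y^+(q^+)-\eta_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
As no $\pi_c$ equals $1/2$, all the correlations lie in $[-\kappa,1]$
for a constant $\kappa<1$.

(a) For $b\in[-\kappa,0]$, let $H(b)$ be the minimum of the polynomial
in \eqref{eq:corr} over all kinds, all response functions and all
$\rho_i\in[b,1]$. By compactness the minimum is attained and $H$ is
continuous. For $b<0$ every $\rho_S$ is at least $b$, with equality
only if one factor is $b$ and the rest are 1. Applying
\eqref{eq:noset} with $I=\{i:\rho_i=b\}$ gives $H(b)>b$. Hence the
sequence $b_0=-\kappa$, $b_{m+1}=\min\{0,H(b_m)\}$ increases to 0, and
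every correlation at height $m$ is at least $b_m$.

Replacing the correlations at height $m$ by their positive parts alters
those at height $m+m'$ by at most $(\max_ck_c)^{m'}|b_m|$. After the
replacement, monotonicity shows that the latter are at least the
corresponding coordinates of the $m'$th iterate of $G^+$ from 0. With
threshold functions we may use $G^-$ instead. Take $m'$ large, and then
$m$ large. We find that the correlations at the parents of $Y$ are at
least $q^+_c-o(1)$, respectively $q^-_c-o(1)$, as $\ell\to\infty$. Now
apply \eqref{eq:four} to $F_Y$. That expression is uniformly Lipschitz,
and non-increasing in each $\rho_i$ on $[0,1]^{k_Y}$, so (a) follows.

(b) The leaf correlations have modulus at most
$\bar\rho=\max\{\kappa,1-2d_0\}<1$. Since $\omega_S\ge0$, the moduli at
height $\ell$ are bounded by the $\ell$th iterate of $G^-$ from
$(\bar\rho,\dots,\bar\rho)$, which tends to $q^-$. With the functions
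$F_c^*$ we may use their own generating function instead. It fixes
$q^+$, so its iterates have a limit no greater than $q^+$. In both
cases \eqref{eq:four} gives the claim.
\end{proof}

\section{Propagation through the Network}
\label{sec:bulk}

From now on $\Pr$ and $\E$ are conditional on the wiring, unless stated
otherwise. A property holds {\em for typical wiring\/} if its
probability over the wiring tends to 1. All $o(1)$ terms refer to
$N\to\infty$ and are uniform over models.

Let $k\ge2$ bound the numbers of parents and of children of each node,
ignoring $Y$. Let $D_t$ be the set of changed nodes in layer $t$, and
let $\cF_t$ be generated by the covariates and the response functions
in layers up to $t$. The {\em $m$-cone\/} of a node consists of that
node and its ancestors in the preceding $m$ layers. It is a {\em
tree\/} if distinct backward paths of length $m$ end at distinct nodes.

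\subsection{The first layers}

Put $T=\lfloor(\log_kN)/20\rfloor$.

\begin{lemma}
\label{lem:first}
For typical wiring, in every model and for $t\le2T$, $|D_t|$ lies
stochastically between the sizes of generation $t$ in the two forward
processes, started from the exposure nodes. If the first $2T$ layers
use threshold functions it has the lower law, and if they use
alternating functions it has the upper law.
\end{lemma}

\begin{proof}
Ignoring directions, $O((2k)^{4T})=O(N^{2/5})$ nodes lie within
distance $4T$ of the exposure nodes. Revealing their edges one at a
time shows that they form $h$ disjoint trees, except with probability
$O(N^{-1/5})$.

In that case, each descendant $v$ of an exposure node in the first $2T$
layers has exactly one parent, say the $i$th, that is an exposure node
or a descendant of one. The remaining parents of all these $v$ have
disjoint tree-shaped ancestries ending in covariates. They are thus
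unchanged, independent, and distributed according to $\pi$. So,
independently for different $v$, a change in the $i$th parent is passed
to $v$ with probability $\Pr(F_v(A)\ne F_v(A^i))$. This lies in
$[\theta^-_{c,i},\theta^+_{c,i}]$, and the two special functions attain
the endpoints.
\end{proof}

\subsection{Properties of the wiring}

Fix weights $w_{c,i}>0$ with $\sum_iw_{c,i}=1$. The {\em backward
walk\/} moves from a node of kind $c$ to its $i$th parent with
probability $w_{c,i}$. The kind of the walker is a Markov chain, with
transition matrix $P$ say, and by A1 it has a positive stationary law
$(\mu_c)$. Give each node of kind $c$ the mass $\mu_c/N$. This defines
a probability measure $\mu$ on each layer, which the walk preserves.
Write $W^mf(v)$ for the expected value of $f$ after $m$ steps from $v$,
and $\|\cdot\|$ for the norm of $L^2(\mu)$.

Fix also $\alpha\in(0,1)$ and $r_0\in(0,1/300]$, and put
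\[
  r=\lfloor r_0\log_kN\rfloor,\qquad K=k^r.
\]
An $r$-cone has at most $K$ nodes in each layer and at most $2K$ edges.
It meets at most $K^2$ of the $r$-cones rooted in the same layer,
counting itself. Call a node {\em regular\/} if its $r$-cone is a tree.

Call layer $t$ {\em calm\/} if
\[
  |\Pr(M_v(x)=1\mid\cF_t)-\pi_v|\le1/\log N\qquad(x=0,1)
\]
whenever $\alpha r\le m\le r$ and $v$ is a node of layer $t+m$ whose
$m$-cone is a tree. This event belongs to $\cF_t$.

\begin{lemma}
\label{lem:wiring}
There is $\sigma=N^{-\Omega(1)}$ such that, for typical wiring:
\begin{enumerate}
\item[(a)] $\|W^rf\|\le\sigma\|f\|$ for every function $f$ with
  $\mu$-mean zero on any layer $t\le n-r$;
\item[(b)] each layer $t\ge r$ has at most $22|\cC|K^4$ irregular
  nodes;
\item[(c)] in every model, all layers are calm with probability
  $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\le N^{O(1)}$, it suffices to obtain, for each layer, a failure
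probability smaller than every power of $1/N$.

(a) Friedman's theorem \cite{friedman} states that, for independent
uniform permutation matrices $Q_1,Q_2$, the matrix
$Q_1+Q_1^\top+Q_2+Q_2^\top$ has norm at most $2\sqrt3+o(1)$ on vectors
summing to zero, with probability tending to 1. Now take three
independent uniform permutation matrices, and multiply each by the
inverse of the first. Expanding the square, and using $2\sqrt3<3.5$, we
see that their sum has norm at most $\sqrt{8.5}<3$ on such vectors,
with probability tending to 1.

By A1 we can fix $m$ such that $P^m$ is positive and there are two
different sequences $\Gamma,\Gamma'$ of $m$ parent positions leading
from some kind $c$ back to $c$. Across $2m$ consecutive layers, the
routes $\Gamma\Gamma$, $\Gamma\Gamma'$ and $\Gamma'\Gamma$ induce
independent uniform permutations, since each uses a permutation of the
wiring that the preceding routes do not.

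The operator $W^{2m}$ respects the orthogonal decomposition into
functions of kind alone and functions with mean zero within each kind.
On the first space it acts as $P^{2m}$. By the strict form of Jensen's
inequality, this reduces the norm of every non-constant function. On
the second space, its $(b,b')$ block is a positive combination of
permutation matrices, and has norm at most $P^{2m}(b,b')$. With
probability $1-o(1)$, the bound for the $(c,c)$ block improves by a
fixed amount. Reducing one entry of $P^{2m}$ in this way gives a
non-negative matrix of norm less than 1. Hence, with probability
$1-o(1)$, $W^{2m}$ has norm at most a constant $\sigma_0<1$ on all
functions of mean zero. Its norm is always at most 1.

A stretch of $r$ layers contains $m'=\lfloor r/2m\rfloor$ independent
runs of this sort. At least half of them contract, except with
probability $2^{m'}o(1)^{m'/2}$. As $m'$ is of order $\log N$, this
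proves (a) with $\sigma=\sigma_0^{m'/2}$.

(b) Reveal $r$-cones edge by edge. While at most $N/2$ values of each
permutation are known, a new edge lands in a given set of $K$ nodes
with probability at most $2K/N$. Therefore, over the wiring,
\begin{equation}
  \label{eq:collide}
  \begin{minipage}{0.82\textwidth}
    a given node is irregular with probability at most $4K^2/N$, and
    the $r$-cones of two given distinct nodes of a layer meet with
    probability at most $4K^2/N$.
  \end{minipage}
\end{equation}
Put $j=22|\cC|K^2$. Among any $jK^2$ irregular nodes of a layer we can
choose $j$ with disjoint cones. Revealing cones in turn, the
probability that such $j$ nodes exist is at most
$\binom{|\cC|N}{j}(4K^2/N)^j\le2^{-j}$.

(c) Fix $x$. When the cone of $v$ down to layer $t$ is a tree,
$\hat\pi(v):=\Pr(M_v(x)=1\mid\cF_t)$ is obtained from the values in
layer $t$ by applying the multilinear tables recursively. So the event
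at issue involves only the wiring and the values $M_v(x)$, whose joint
law does not depend on the model. We bound its failure probability
averaged over the wiring. Markov's inequality, and a union bound over
$x$, then give (c).

Let $\bar M_t\in[0,1]^\cC$ list the proportions of ones of each kind in
layer $t$. Given the wiring and values up to that layer,
$\bar M_{t+1}$ has mean $g(\bar M_t)$. A transposition in one of the
new permutations alters its mean given those permutations by at most
$2/N$. By Azuma's inequality for the permutations, and Hoeffding's for
the new values, a deviation of order $N^{-1/3}$ has probability
$\exp\{-\Omega(N^{1/3})\}$. The same holds for $\bar M_0-\pi$. By A2,
$g$ is a contraction near $\pi$ in a suitable norm. Thus
$\bar M_t=\pi+O(N^{-1/3})$ for all $t$, apart from a negligible event.

Condition on such a layer $t$, and on the $m$-cone of $v$ being a tree.
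By symmetry, its leaves of each kind are a uniform sample without
replacement from that layer. Each pattern of leaf values therefore has
at most $\{1+O(N^{-1/3})\}^K\le2$ times the probability it has for
independent Bernoulli$(\pi_u)$ leaves. So we may assume that the leaves
are of this latter form.

Then $\hat\pi(u)$ has mean $\pi_u$ at every node $u$ of the cone. Let
$R=\max_c\var\{p_c(A)\}/\{\pi_c(1-\pi_c)\}$, which is less than 1 by
A3. Expanding $p_c$ in the products of the $\chi_i$ shows that the
largest value of $\var\{\hat\pi(u)\}/\{\pi_u(1-\pi_u)\}$ falls by a
factor $R$ at each level. Also, every partial derivative of every $p_c$
has modulus at most some $\vartheta\in(0,1)$. Choose $\alpha'\in(0,1)$
with $k^{3\alpha'}R^{1-\alpha'}<1$, and put
$m'=\lfloor\alpha'm\rfloor$. Then
\[
  |\hat\pi(v)-\pi_v|\le\vartheta^{m'}\sum_u|\hat\pi(u)-\pi_u|,
\]
where $u$ runs over the at most $k^{m'}$ ancestors $m'$ layers below
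$v$. If the left side exceeds $1/\log N$, then at least
$j=\lceil\vartheta^{-m'}/(2\log N)\rceil$ terms of the sum exceed
$k^{-m'}/(2\log N)$. The terms are independent. By Chebyshev's
inequality each is that large with probability at most
$4k^{2m'}R^{m-m'}(\log N)^2$, which is below $k^{-m'}/2$ for large $N$.
The failure probability is thus at most $2^{-j}$, and
$j=N^{\Omega(1)}$ because $m\ge\alpha r$.
\end{proof}

\subsection{No model can shield the outcome}

We now come to the main step. Fix a sign for which
$\lambda=\lambda^\pm>1$, and drop the superscript. Fix an integer
$\ell\ge0$ and put $t^*=n-\ell$. For the sign $-$, every model is called
{\em admissible\/}. For the sign $+$, a model is admissible if it uses
alternating functions in all layers up to $t^*$.

The constants are chosen as follows; none depends on $\ell$. Let
$\Theta\phi=\lambda\phi$, with $\phi>0$ and $\max_c\phi_c=1$, and put
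\[
  w_{c,i}=\frac{\theta_{c,i}\,\phi_{c_i}}{\lambda\phi_c},\qquad
  \gamma=\lambda^{1/3}.
\]
Let $\delta$ be $\min_c\phi_c$ times the least gap between two entries
of any one table $p_c$, and let $\pi_*=\min_c\min\{\pi_c,1-\pi_c\}$.
Choose $\varepsilon\in(0,\pi_*/2)$ and $\alpha,\beta\in(0,1)$ such that
\[
  (1-2\varepsilon/\pi_*)^{k-1}\ge1/\gamma,\qquad
  \min_{c,i}w_{c,i}^{1-\beta}\ge1/\gamma,\qquad
  \delta^\alpha\gamma^{1-\alpha}>1.
\]
Finally take $r_0\le1/300$ so small that $K^6\le\gamma^T$ for large
$N$.

\begin{proposition}
\label{prop:spread}
There is $d_0>0$, not depending on $\ell$, with the following property.
Specify a bounded number of nodes in layer $t^*$. For typical wiring,
in every admissible model, with probability at least $s-o(1)$ all the
specified nodes $u$ satisfy
\[
  \Pr(u\in D_{t^*}\mid\cF_{t^*-r})\ge2d_0.
\]
\end{proposition}

\begin{proof}
{\em Step 1: A concave lower bound.\/} Let layer $t$ be calm, and let
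$v$ be a regular node of layer $t+r$. For $u$ in the $r$-cone of $v$,
let $d(u)$ be the probability, given $\cF_t$, that $u$ is changed. Let
$z(u)$ be the probability that the backward walk from $u$ reaches layer
$t$ in $D_t$. We claim that, for large $N$,
\begin{equation}
  \label{eq:key}
  d(v)\ge c_*\,z(v)^\beta,\qquad c_*=\delta\varepsilon\min_c\phi_c.
\end{equation}

Write $\tilde d(u)=d(u)/\phi_c$ for $u$ of kind $c$, and let $u_i$ be
the parents of $u$. Given $\cF_t$, their pairs of values are
independent of one another and of $F_u$. If any parent is changed,
$F_u$ is evaluated at two different arguments. So A3 and
\eqref{eq:frechet} give
\begin{equation}
  \label{eq:crude}
  \tilde d(u)\ge\delta\max_i\tilde d(u_i).
\end{equation}
Suppose next that the parents are at least $\alpha r$ layers above
layer $t$, and that all $\tilde d(u_i)\le\varepsilon$. By calmness,
each parent is unchanged and has a prescribed value with probability at
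least $1-2\varepsilon/\pi_*$ times the equilibrium probability of that
value. Counting only the events on which exactly one parent is changed,
admissibility gives $d(u)\ge\gamma^{-1}\sum_i\theta_{c,i}\,d(u_i)$.
That is,
\begin{equation}
  \label{eq:linear}
  \tilde d(u)\ge\gamma^2\sum_iw_{c,i}\,\tilde d(u_i).
\end{equation}
Since $z(u)=\sum_iw_{c,i}z(u_i)$, we also have $z(u)\le\max_iz(u_i)$
and
\begin{equation}
  \label{eq:subadd}
  \gamma\sum_iw_{c,i}\,z(u_i)^\beta
  \ge\sum_i\{w_{c,i}\,z(u_i)\}^\beta\ge z(u)^\beta.
\end{equation}
It follows by induction that $\tilde d(u)\ge b_mz(u)^\beta$ at height
$m$, where
\[
  b_0=\delta\varepsilon,\qquad
  b_{m+1}=\begin{cases}
    \delta b_m&(m<\alpha r)\\
    \min\{\delta\varepsilon,\gamma b_m\}&(m\ge\alpha r).
  \end{cases}
\]
Indeed, at height 0 both $d$ and $z$ equal the indicator of $D_t$. For
the inductive step, use \eqref{eq:crude} if $m<\alpha r$ or some
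$\tilde d(u_i)>\varepsilon$, and use \eqref{eq:linear} and
\eqref{eq:subadd} otherwise. The choice of $\alpha$ gives
$b_r=\delta\varepsilon$ for large $N$, which proves \eqref{eq:key}.

{\em Step 2: A positive fraction of the nodes change.\/} Let
$y_t=\mu(D_t)$. Condition on $\cF_t$, and suppose that layer $t$ is
calm and $y=y_t\ge K^5/N$. On layer $t+r$, the function
$z=W^r\ind_{D_t}$ satisfies $\int z\,d\mu=y$ and
$\int z^2\,d\mu\le y(y+\sigma^2)$, by Lemma~\ref{lem:wiring}(a). By
Lemma~\ref{lem:wiring}(b), the regular nodes contribute at least $y/2$
to the first integral. H\"older's inequality, in the form
$(\int z)^{2-\beta}\le(\int z^\beta)(\int z^2)^{1-\beta}$, can be
applied on the regular nodes. With \eqref{eq:key}, it shows that the
mass $Z$ of changed regular nodes in layer $t+r$ has conditional mean
\[
  \E Z\ge2\Phi(y),\qquad
  \Phi(y):=\frac{c_*}{8}\,\frac{y}{(y+\sigma^2)^{1-\beta}}.
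\]

For concentration we use the colouring argument of Janson
\cite{janson}. Split the layer into $K^2$ classes, within each of which
the $r$-cones are disjoint. Within a class, the contributions to $NZ$
are conditionally independent and lie in $[0,1]$. H\"older's inequality
across the classes gives
$\E\exp(-NZ/K^2)\le\exp\{-(1-\mathrm{e}^{-1})N\,\E Z/K^2\}$. Hence
\[
  \Pr(Z\le\E Z/2)\le\exp\{-N\,\E Z/(8K^2)\}\le\exp\{-\Omega(K^3)\}.
\]
Fix $\varepsilon_1>0$ with $c_*(2\varepsilon_1)^{\beta-1}\ge16$. The
function $\Phi$ is increasing, and for large $N$ it satisfies
$\Phi(y)\ge2y$ on $[0,\varepsilon_1]$. So, with probability $1-o(1)$,
simultaneously for all $t\le t^*-r$,
\begin{equation}
  \label{eq:double}
  y_t\ge K^5/N\quad\Longrightarrow\quad
  y_{t+r}\ge\min\{2y_t,\varepsilon_1\}.
\end{equation}

Choose $t_0\in[T,2T]$ with $t_0\equiv t^*\pmod r$. The forward process
has bounded offspring numbers. So, by the Kesten--Stigum theorem
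\cite[\S\,V.6]{an}, its size divided by $\lambda^t$ has a positive
limit almost surely on survival. By Lemma~\ref{lem:first}, with
probability at least $s-o(1)$ we have $|D_{t_0}|\ge\gamma^T\ge K^6$,
and hence $y_{t_0}\ge K^5/N$. At most $\lceil\log_2N\rceil$ doublings
are then needed, and $t_0+r\lceil\log_2N\rceil\le(\log N)^2/2$ for
large $N$. By \eqref{eq:double}, with probability at least $s-o(1)$,
\begin{equation}
  \label{eq:macro}
  y_t\ge\varepsilon_1\quad\text{for all $t\equiv t^*\pmod r$ with }
  (\log N)^2/2\le t\le t^*.
\end{equation}

{\em Step 3: The changes reach the specified nodes.\/} Let $u$ be one
of them. Let $\nu_j$ be the law of the backward walk from $u$ after
$jr$ steps, and put $\zeta_j=\nu_j(D_{t^*-jr})$. By
Lemma~\ref{lem:wiring}(a), for every $f$,
\begin{equation}
  \label{eq:mix}
  \Bigl|\int f\,d\nu_j-\int f\,d\mu\Bigr|
  \le\sigma^j\|f\|/\sqrt{\mu(u)}.
\end{equation}
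Fix a constant $J$ with $\sigma^J\sqrt N\to0$. On the event
\eqref{eq:macro} we then have $\zeta_J\ge\varepsilon_1-o(1)$. By
duality, \eqref{eq:mix} also gives
$\sum_v\nu_j(v)^2/\mu(v)\le1+\sigma^{2j}/\mu(u)$. Thus
$\sum_v\nu_j(v)^2=o(1)$ for $j\ge1$.

Now $\nu_j$ depends only on the wiring above layer $t^*-jr$, while the
cones rooted in that layer depend only on the wiring below it. We can
therefore apply \eqref{eq:collide} and Markov's inequality. For typical
wiring, $u$ is regular, and for $1\le j<J$ the irregular nodes have
$\nu_j$-mass $o(1)$, while the pairs of nodes whose $r$-cones meet have
$(\nu_j\times\nu_j)$-mass $o(1)$. These statements do not involve the
model.

Condition on $\cF_{t^*-(j+1)r}$. Nodes with disjoint cones change
independently, so $\zeta_j$ has conditional variance $o(1)$. If layer
$t^*-(j+1)r$ is calm, then \eqref{eq:key} and $z^\beta\ge z$ show that
the conditional mean of $\zeta_j$ is at least
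\[
  c_*\int z\,d\nu_j-o(1)=c_*\zeta_{j+1}-o(1).
\]
By Chebyshev's inequality, with probability $1-o(1)$ we have
$\zeta_j\ge c_*\zeta_{j+1}-o(1)$ for all $1\le j<J$. A last use of
\eqref{eq:key} gives
\[
  \Pr(u\in D_{t^*}\mid\cF_{t^*-r})\ge c_*\zeta_1
  \ge c_*^J\varepsilon_1-o(1)
\]
on the event \eqref{eq:macro}, apart from a set of probability $o(1)$.
As that event does not depend on $u$, we can take
$d_0=c_*^J\varepsilon_1/4$.
\end{proof}

\section{Derivation of the Bounds}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat each sign separately. If $\lambda^\pm>1$ we use the constants
chosen for Proposition~\ref{prop:spread}. Otherwise any $w$, $\alpha$
and $r_0$ allowed in Lemma~\ref{lem:wiring} will do.

Fix $\ell$, and put $t^*=n-\ell$. By the argument for
\eqref{eq:collide}, for typical wiring the $(\ell+r)$-cones of the
parents of $Y$ are disjoint trees. Call the ancestors of $Y$ in layer
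$t^*$ the leaves. Their number is bounded. They are determined by the
wiring above that layer, which is independent of the wiring below it,
so they can serve as the specified nodes in
Proposition~\ref{prop:spread}.

Condition on $\cF_{t^*-r}$. The leaves then carry independent pairs of
values. With probability $1-o(1)$ layer $t^*-r$ is calm, so that the
margins of these pairs are within $1/\log N$ of equilibrium. We can
make the margins exact by altering each pair with probability $o(1)$.
This shows that $\Pr(Y(x)=1)\to\pi_Y$. It also shows that
Lemma~\ref{lem:tree} applies conditionally, with an additional error
$o(1)$.

The outcome can change only if $D_T\ne\emptyset$, an event in
$\cF_{t^*-r}$. By Lemma~\ref{lem:first}, this event has probability at
most $s^++o(1)$ in every model, and $s^-+o(1)$ with threshold
functions. Lemma~\ref{lem:tree}(a) now gives
\begin{align}
  \xi&\le s^+\Delta_Y^+(q^+)+\eta_\ell+o(1)
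  &&\text{in every model,}\label{eq:f1}\\
  \xi&\le s^-\Delta_Y^-(q^-)+\eta_\ell+o(1)
  &&\text{with threshold functions.}\label{eq:f2}
\end{align}
Let the {\em mixed model\/} use alternating functions up to layer
$t^*$, and the functions $F^*$ thereafter.
Proposition~\ref{prop:spread} and Lemma~\ref{lem:tree}(b) give
\begin{align}
  \xi&\ge s^-\Delta_Y^-(q^-)-\eta_\ell-o(1)
  &&\text{in every model,}\label{eq:f3}\\
  \xi&\ge s^+\Delta_Y^+(q^+)-\eta_\ell-o(1)
  &&\text{in the mixed model.}\label{eq:f4}
\end{align}
When the relevant $\lambda^\pm$ is at most 1, these last inequalities
are trivial, since then $s^\pm=0$.

Let $N\to\infty$, and then $\ell\to\infty$. Inequalities \eqref{eq:f2}
and \eqref{eq:f3} identify the limit of the minimum of $\xi$, while
\eqref{eq:f1} and \eqref{eq:f4} identify that of its maximum. Since
$\tau\to0$, \eqref{eq:pcxi} yields the stated limits.

Finally, if $\lambda^\pm\le1$ then $s^\pm=0$. If $\lambda^\pm>1$ then
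$s^\pm>0$, and by \eqref{eq:qless} the pair $(A,B)$ has full support at
$q=q^\pm$. As $p_Y$ is not constant, $\Delta_Y^\pm(q^\pm)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Here $F_Y$ is deterministic, and the two limits become
\begin{equation}
  \label{eq:and}
  s^\pm\Bigl[1-\prod\{\pi_c+(1-\pi_c)q^\pm_c\}\Bigr],
\end{equation}
with one factor for each parent of $Y$. This is 0 if
$\lambda^\pm\le1$. Otherwise $s^\pm\to1$ as $h\to\infty$, and by
\eqref{eq:qless} the product tends to 0 as $k_Y\to\infty$.
\end{proof}

\subsection{Example}

Take a single kind of mediator with two parents, which tends to be
activated by either parent alone but not by both:
\[
  p(0,0)=0.02,\qquad p(1,0)=0.85,\qquad p(0,1)=0.75,\qquad
  p(1,1)=0.055.
\]
Then $\pi=0.4$ and $g'(\pi)=0.34$, so A1--A3 hold. Let there be one
exposure node, and let illness occur when three specified mediators of
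the last layer are all active. The risk tends to $0.4^3=6.4\%$ in both
arms, so the simple bounds tend to the vacuous interval $[0,1]$.

Here $s^\pm=(\theta_1^\pm+\theta_2^\pm-1)/(\theta_1^\pm\theta_2^\pm)$.
Writing $y=0.24(1-q)$, we find $\Delta^-(q)=2y(1.532-2.915y)$ and, for
$y\ge0.2$, $\Delta^+(q)=2y(1.624-2.805y)$. The fixed points solve
$\Delta^\pm(q)=2y$. Table~\ref{tab:ex} collects the results.

\begin{table}[ht]
  \centering
  \begin{tabular}{l|cccccc}
    &$\theta_1$&$\theta_2$&$\lambda$&$s$&$q$&Bound \eqref{eq:and}\\
    \hline
    Lower&0.776&0.756&1.532&0.907&0.240&0.76\\
    Upper&0.844&0.824&1.668&0.961&0.073&0.88
  \end{tabular}
  \caption{Limiting sharp bounds when the risk ratio tends to 1}
  \label{tab:ex}
\end{table}

Thus in the limit $0.76\le\pc\le0.88$, and Beth's claim holds on the
balance of probabilities under every model. With $h=3$ and $k_Y=8$ the
limiting lower bound exceeds $0.99$.

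The other regimes also occur with one kind and two parents. If all four
entries are below $1/4$ then $\lambda^+<1$. If they are all close to
$0.4$ then $\lambda^-<1<\lambda^+$.

\section{Discussion}
\label{sec:disc}

The negative conclusion of \cite{dmm,dhm} about the lower bound has a
simple counterpart here. Average effects are propagated by the Jacobian
of $g$, whose entries are sums of signed differences of probabilities.
Unavoidable individual changes are propagated by $\Theta^-$, which has
the absolute values of the same differences. If every table is
non-decreasing the two matrices coincide, so A2 forces $\lambda^-<1$
and $L=0$. With effects of both signs, the average effect can die away
while individual changes multiply. Ordinary logistic regressions with
one inhibiting parent suffice for this. Tables close to
$\ind\{a_1+a_2-a_3>1/2\}$ have an equilibrium near $1/2$, with
$g'(\pi)$ near $1/2$ and $\lambda^-$ near $3/2$, and for generic
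coefficients they satisfy A3.

In the third regime the exposure prevents about as many cases as it
causes, and its action is to alter who falls ill. So the ``but for''
test can be met with near certainty, as a consequence of population
data and absence of confounding, by an exposure that leaves the risk
essentially unaltered. Whether this should attract liability is a legal
question.

Our analysis has several limitations. Like that of \cite{dmm}, it takes
the probability tables as known, and relies on the independence of the
response functions, which data can not fully verify. The limits come
with no rate of convergence. The wiring is random and layered, and the
proof uses both its expansion and its lack of short cycles, so the
lattice problem of \cite{hwd} is not covered. It would be of interest
to treat such spatial networks, and to find how the bounds change when
some of the mediators are also observed for the individual.

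\begin{thebibliography}{99}

\bibitem{an} Athreya,~K.~B. and Ney,~P.~E. (1972). {\em Branching
  Processes\/}. Berlin: Springer.

\bibitem{dhm} Dawid,~A.~P., Humphreys,~M. and Musio,~M. (2024).
  Bounding causes of effects with mediators. {\em Sociological Methods
  and Research\/} {\bf 53}. {\tt arXiv:1907.00399}.

\bibitem{dmm} Dawid,~A.~P., Murtas,~R. and Musio,~M. (2014). Bounding
  the probability of causation in mediation analysis.
  {\tt arXiv:1411.2636}.

\bibitem{demuru} Demuru,~G., Musio,~M. and Dawid,~A.~P. (2026).
  Bounding the probability of causation for general outcomes, with
  covariates and mediators. {\tt arXiv:2612.13511}.

\bibitem{dp} Derrida,~B. and Pomeau,~Y. (1986). Random networks of
  automata: A simple annealed approximation. {\em Europhysics
  Letters\/} {\bf 1}, 45--49.

\bibitem{friedman} Friedman,~J. (2008). A proof of Alon's second
  eigenvalue conjecture and related problems. {\em Memoirs of the
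  American Mathematical Society\/} {\bf 195}, no.~910.

\bibitem{hwd} Hinrichsen,~H., Weitz,~J.~S. and Domany,~E. (1996). An
  objective definition of damage spreading: Application to directed
  percolation. {\tt arXiv:cond-mat/9611085}.

\bibitem{janson} Janson,~S. (2004). Large deviations for sums of partly
  dependent random variables. {\em Random Structures and Algorithms\/}
  {\bf 24}, 234--248.

\bibitem{kesseli} Kesseli,~J., R\"am\"o,~P. and Yli-Harja,~O. (2005).
  On spectral techniques in analysis of Boolean networks. {\em Physica
  D\/} {\bf 206}, 49--61.

\bibitem{lynch} Lynch,~J.~F. (2001). Critical points for random Boolean
  networks. {\tt arXiv:nlin/0110036}.

\bibitem{mlp} Mueller,~S., Li,~A. and Pearl,~J. (2021). Causes of
  effects: Learning individual responses from population data.
  {\tt arXiv:2104.13730}.

\bibitem{od} O'Donnell,~R. (2014). {\em Analysis of Boolean
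  Functions\/}. Cambridge University Press.

\bibitem{sesh} Seshadhri,~C., Vorobeychik,~Y., Mayo,~J.~R.,
  Armstrong,~R.~C. and Ruthruff,~J.~R. (2011). Influence and dynamic
  behavior in random Boolean networks. {\tt arXiv:1107.3792}.

\bibitem{squires} Squires,~S., Ott,~E. and Girvan,~M. (2012). Dynamical
  instability in Boolean networks as a percolation problem.
  {\tt arXiv:1201.1595}.

\bibitem{tp} Tian,~J. and Pearl,~J. (2000). Probabilities of causation:
  Bounds and identification. {\em Annals of Mathematics and Artificial
  Intelligence\/} {\bf 28}, 287--313.

\bibitem{zaffalon} Zaffalon,~M., Antonucci,~A., Caba\~nas,~R.,
  Huber,~D. and Azzimonti,~D. (2023). Efficient computation of
  counterfactual bounds. {\tt arXiv:2307.08304}.

\end{thebibliography}
\end{document}
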